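# Minimax Limits of Two-sample Tests of Community Memberships for Arbitrarily Dependent Weighted Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two weighted networks are observed on the same $n$ nodes. Each follows a stochastic block model with a fixed number $K$ of equal-sized communities and known weight distributions. This paper asks how many membership changes can be detected when the dependence between the networks is unrestricted. Under a large deviation assumption, in which the information per node diverges at most logarithmically, we prove a minimax lower bound. Its exponent is attained if the information is $o(\log n)$, or if neither network has more than four times the information of the other. For identical weight distributions, the critical fraction of changed nodes is $\exp\{-(1+o(1))nJ/K\}$, where $J$ is the symmetrized Kullback–Leibler divergence. For Gaussian weights with divergences $J_1\le J_2$ and information $o(\log n)$, $J$ is replaced by $\max\{\sqrt{J_1J_2},J_2/4\}$. For unweighted networks with edge probabilities equal to fixed positive multiples of $1/n$, no test detects $o(n)$ changes.

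**Keywords:** Coupling, Large deviations, Minimax lower bound, Networks, Rényi divergence, Unknown dependence.

## 1. Introduction

The stochastic block model (SBM) of Holland, Laskey and Leinhardt (1983) describes a network whose nodes fall into communities. In its weighted version, an edge weight has one distribution inside a community and another across communities. With $K$ communities of equal size, the optimal proportion of misclassified nodes is $\exp\{-(1+o(1))nI/K\}$, where $I$ is the Rényi divergence of order $1/2$ between the two distributions (Zhang and Zhou, 2016; Xu, Jog and Loh, 2020).

Li and Li (2018) considered testing whether two weighted SBMs on the same nodes have the same memberships. They proposed a singular subspace statistic for dense graphs with $nI\gtrsim K\log n$, and remarked that this condition may not be tight. Gangrade et al. (2019) showed that, for two unweighted communities, $n^{1/2+\epsilon}$ changes can be detected once the signal-to-noise ratio exceeds a constant. Brahma, Agterberg and Chen (2026) found the minimax rate for testing equality of subspaces in dense graphs. Gao and Ma (2019) found the sharp boundary for the analogous Gaussian mixture problem, and Kotekal (2021) studied a related sparse mixture problem for SBMs.

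All of these works take the two samples to be independent. This is doubtful for repeated observations of the same individuals, such as the Enron email networks before and after a given date that Li and Li compare. Lyzinski (2016) considered tests for edgewise correlated graphs, and Saxena and Lyzinski (2022) studied the power lost to an unknown shuffling of the nodes. To our knowledge, the limits of membership testing under unknown dependence have not been determined.

This paper studies how far the independence assumption can be removed. We keep the marginal law of each network and allow any joint law. The communities have equal sizes and the weight distributions are known. Under the large deviation condition of Assumption 1, there are three conclusions.

1. The $\sqrt n$ detection rate at bounded signal strength is lost. No test detects $o(n)$ changes (Corollary 4).
2. Testing remains easier than estimation. For identical weight distributions the exponent is $nJ/K$, which is asymptotically at least four times the exponent $nI/K$.
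3. For different weight distributions, the lower bound is determined by the crossing point of two rate functions and by the Rényi divergence of the stronger network (Theorem 1). A test attains it, except in one region where the information is of order $\log n$ and differs between the networks by more than a factor of four (Theorem 2).

The main work is the lower bound. It uses Le Cam's method of two mixtures and the gluing of couplings familiar from optimal transport. The new step is to construct a posterior sample of the memberships that moves a prescribed number of randomly chosen nodes, while the network keeps exactly its SBM law. The upper bound combines threshold list decoding (Forney, 1968) with the node-wise refinement of Gao et al. (2017).

Section 2 gives the model. Section 3 states the testing problem and defines the tests. Section 4 presents the results, and Section 5 discusses their limits. All proofs are in the Appendices.

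## 2. Homogeneous weighted SBM and region of interest

### 2.1. Homogeneous weighted SBM

Fix $K\ge2$ and let $K$ divide $n$. Let $\mathcal Z_n$ be the set of labelings $z\in[K]^n$ in which every class has $n/K$ nodes. For $v=1,2$, let $P_v,Q_v$ be known, mutually absolutely continuous distributions on a Euclidean space, depending on $n$. Under $\mathbb P^{(v)}_z$, the symmetric array $W=(w_{ij})$ has independent entries for $i<j$, with
$$w_{ij}\sim P_v\ \text{ if }z_i=z_j,\qquad w_{ij}\sim Q_v\ \text{ otherwise}.$$
Write $\ell_v=\log(dP_v/dQ_v)$ and $G_v(x)=\int e^{x\ell_v}\,dQ_v$.

### 2.2. Region of interest

**Assumption 1.** There is a sequence $a_n\to\infty$ with $(\log n)/a_n\to b\in(0,\infty]$ such that, for $v=1,2$ and every real $\lambda$,
$$\frac{n}{Ka_n}\{G_v(1+\lambda)+G_v(-\lambda)-2\}\to\psi_v(\lambda).$$
Each $\psi_v$ is finite and not identically zero.

Put $D_v=\psi_v'(0)$ and $I_v=-\psi_v(-1/2)$. These are the limits of $n/(Ka_n)$ times, respectively, the divergence $\mathrm{KL}(P_v\|Q_v)+\mathrm{KL}(Q_v\|P_v)$ and the Rényi divergence $-2\log G_v(1/2)$. We number the networks so that $D_1\le D_2$.

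Let $\psi_v^*(t)=\sup_\lambda\{\lambda t-\psi_v(\lambda)\}$. Appendix A shows that $\psi_v^*$ is finite, strictly convex and zero only at $D_v$, and that
$$0<I_v\le D_v/4,\qquad \psi_v^*(0)=I_v,\qquad \psi_v^*(-t)=\psi_v^*(t)+t.\tag{2.1}$$

As a first example, take Bernoulli weights with means $p_0a_n/n$ and $q_0a_n/n$, where $p_0\ne q_0$ are positive. Then
$$\psi(\lambda)=(p_0^{1+\lambda}q_0^{-\lambda}+q_0^{1+\lambda}p_0^{-\lambda}-p_0-q_0)/K.$$

The second example is the *quadratic case* $\psi(\lambda)=D\lambda(1+\lambda)$. Here $I=D/4$ and $\psi^*(t)=(t-D)^2/(4D)$. It covers weights $N(\mu,1)$ against $N(0,1)$ with $n\mu^2/(Ka_n)\to D$. It also covers Bernoulli weights with $p/q\to1$, $q$ bounded away from one, and $n(p-q)^2/\{Ka_nq(1-q)\}\to D$. These include the dense graphs of Li and Li at the edge of their Rényi condition.

## 3. Two-sample test under unknown dependence

### 3.1. The testing problem

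Let $d(z,z')=\min_\sigma\#\{i:z_i\ne\sigma(z_i')\}$, where $\sigma$ ranges over permutations of $[K]$. We observe $(W^{(1)},W^{(2)})$, whose joint law is *any* coupling of $\mathbb P^{(1)}_z$ and $\mathbb P^{(2)}_{z'}$, with $z,z'\in\mathcal Z_n$ fixed and unknown. For an integer $s=s_n\in[1,n]$, we test
$$H_0:d(z,z')=0\quad\text{versus}\quad H_1:d(z,z')\ge s.$$
The minimax risk is
$$R_n(s)=\inf_\varphi\Big\{\sup_{H_0}\mathbb E\varphi+\sup_{H_1}\mathbb E(1-\varphi)\Big\},$$
where each supremum ranges over both the labelings and the couplings. We parametrize the separation by
$$a_n^{-1}\log(n/s)\to\alpha\in[0,\infty].\tag{3.1}$$
A larger $\alpha$ means fewer changes.

### 3.2. Test statistics

For a labeling $y$ of a set of nodes, the log-likelihood in network $v$ is, up to a constant,
$$\Phi_v(y)=\sum_{i<j:\,y_i=y_j}\ell_v(w^{(v)}_{ij}).$$

Split the nodes into $\lceil a_n\rceil$ folds of nearly equal size. For each network and each fold, maximize $\Phi_v$ over all labelings of the nodes outside the fold. Within each network, permute the labels of every such estimate to agree as well as possible with the first one.

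For a node $i$, define the score $g_i^{(v)}(k)=\sum_j\ell_v(w^{(v)}_{ij})$. The sum is over the nodes $j$ outside the fold of $i$ that have label $k$ in the estimate for that fold.

For $t>0$, the list of plausible labels of node $i$ is
$$\mathcal L_i^{(v)}=\{k:g_i^{(v)}(k)\ge\max_l g_i^{(v)}(l)-ta_n\}.$$
The first test rejects for large values of
$$T_n=\min_\sigma\#\{i:\mathcal L_i^{(1)}\cap\sigma(\mathcal L_i^{(2)})=\emptyset\}.\tag{3.2}$$

The second test is meant for a much stronger second network. Let $\hat z_i$ maximize $g_i^{(2)}$, and let $\mu_n=K\binom{n/K}{2}\mathrm{KL}(P_1\|Q_1)$. For a tolerance $k_n$, the test accepts if and only if
$$\text{some }y\in\mathcal Z_n\text{ has }d(y,\hat z)\le k_n\text{ and }\Phi_1(y)\ge\mu_n-s.\tag{3.3}$$

## 4. Detection boundary

Define
$$t^*=\max\big\{t\in[D_1,D_2]:\ \psi_1^*(t)\le\min\{\psi_2^*(t),(b-t)_+\}\big\}.\tag{4.1}$$
On $[D_1,D_2]$, the function $\psi_1^*$ increases from zero and $\psi_2^*$ decreases to zero. When $b=\infty$, $t^*$ is their crossing point.

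### 4.1. Lower bound

**Theorem 1.** Suppose Assumption 1 and (3.1) hold. If $\alpha>\max\{t^*,I_2\}$, then $R_n(s)\to1$.

The proof uses only couplings that are mixtures of $e^{o(n)}$ product laws. Under these couplings, the mutual information between the networks is $o(n)$.

The following heuristic explains the formula. Take $s\approx ne^{-ta_n}$. A changed node whose log-likelihood ratio is below $ta_n$ in either network can be mistaken for an unchanged node with misleading edges. An unfavorable coupling therefore pairs the unusually clear nodes of network 1 with the unusually unclear nodes of network 2. Their proportions are $e^{-a_n\psi_1^*(t)}$ and $e^{-a_n\psi_2^*(t)}$, which gives the crossing point. The term $(b-t)_+$ covers the case where no changed node is unusually clear. The disguise also requires relabeling about $s$ unchanged nodes, and network 2 has only $ne^{-a_nI_2}$ nodes that permit this.

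### 4.2. Upper bound

**Theorem 2.** Suppose Assumption 1 and (3.1) hold. If $\alpha<\max\{t^*,\min(I_2,b/2)\}$, then $R_n(s)\to0$.

The two bounds match whenever $I_2\le\max\{t^*,b/2\}$. This holds if $b=\infty$. It also holds if $D_2\le4D_1$, because then $I_2\le D_1\le t^*$.

### 4.3. Explicit boundaries

Call $\alpha^*$ *critical* if $R_n(s)\to0$ for $\alpha<\alpha^*$ and $R_n(s)\to1$ for $\alpha>\alpha^*$.

**Corollary 3.** Suppose Assumption 1 holds.

(a) If $D_1=D_2=D$, then $D$ is critical.

(b) In the quadratic case with $b=\infty$, $\max\{\sqrt{D_1D_2},D_2/4\}$ is critical.

(c) In the quadratic case with $a_n=\log n$, $D_1\le1$ and $D_2\le4D_1$, $\min\{\sqrt{D_1D_2},\,2\sqrt{D_1}-D_1\}$ is critical.

(d) If $a_n=\log n$ and $D_2\le4D_1$, then $R_n(1)\to0$ when $D_1>1$, and $R_n(1)\to1$ when $D_1<1$.

Part (d) identifies the constant in the Rényi condition of Li and Li once independence is dropped. In the quadratic case with identical weight distributions, the threshold for detecting every change is $nI/(K\log n)=1/4$.

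**Corollary 4.** Suppose that $G_v(x)=1+O(1/n)$ for $v=1,2$ and each real $x$. Then $R_n(s)\to1$ for every $s=o(n)$.

This applies to edge probabilities $p_0/n$ and $q_0/n$ for all fixed $p_0,q_0>0$. For $K=2$, and a large enough signal-to-noise ratio with $p_0/q_0$ bounded, Theorem 2 of Gangrade et al. (2019) detects $n^{1/2+\epsilon}$ changes in the same model under independence.

## 5. Discussions

Under unknown dependence, the Rényi divergence of order $1/2$ does not by itself determine the difficulty of the problem. In Corollary 3(b) it becomes decisive only when one network has more than sixteen times the information of the other.

Three questions remain open. First, the bounds do not match when $I_2>\max\{t^*,b/2\}$. In that region the stronger network alone leaves fewer than $\sqrt n$ nodes misclassified. Second, the tests use the weight distributions and an exhaustive search, so they are neither adaptive nor claimed to be efficient. The lower bound applies a fortiori when the distributions are unknown. Third, the lower bound uses dependence under both hypotheses. It does not determine the power that a valid test can have against independent alternatives, or the boundary under dependence that is only edgewise.

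## Appendix A. Auxiliary lemmas

We omit the index $v$. "With high probability" means with probability $1-o(1)$, uniformly over the labelings.

Writing $p,q$ for densities of $P,Q$,
$$G(1+\lambda)+G(-\lambda)-2=2\int\sqrt{pq}\,\{\cosh((\lambda+\tfrac12)\ell)-\cosh(\ell/2)\}.$$
Apart from a constant, this is an even power series in $\lambda+1/2$ with nonnegative coefficients. By Vitali's theorem, the convergence in Assumption 1 is locally uniform on $\mathbb C$, and
$$\psi(\lambda)=\sum_{k\ge1}c_k\{(\lambda+\tfrac12)^{2k}-4^{-k}\},\qquad c_k\ge0,$$
with some $c_k>0$.

Thus $\psi$ is smooth, strictly convex, symmetric about $-1/2$, and has derivative onto $\mathbb R$. Also $I=\sum c_k4^{-k}$ and $D=\sum4kc_k4^{-k}$. This gives (2.1) and the other stated properties of $\psi^*$.

Since $G$ is convex and $G(0)=G(1)=1$, the numbers $G(x)-1$ and $G(1-x)-1$ have the same sign. Hence, for each real $x$,
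$$|G(x)-1|\le C_xa_n/n.\tag{A.1}$$
In particular, $\int\ell^2dP\le G(2)+G(0)-2=O(a_n/n)$.

**Lemma 5.** Let $h$ be a sum of independent terms $\pm\ell(w)$, each with $w\sim P$ or $w\sim Q$. Suppose that $(1+o(1))n/K$ terms are $\ell(w)$ with $w\sim P$, that $(1+o(1))n/K$ terms are $-\ell(w)$ with $w\sim Q$, and that there are $o(n)$ others. For every interval $E$ with nonempty interior,
$$\mathbb P(h/a_n\in E)=\exp\{-a_n(\inf_E\psi^*+o(1))\}.$$

*Proof.* By (A.1), $a_n^{-1}\log\mathbb Ee^{\lambda h}\to\psi(\lambda)$ for all $\lambda$. The limit is finite and differentiable. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives the large deviation principle with the continuous rate function $\psi^*$. ∎

The next bound is the argument of Zhang and Zhou (2016).

**Lemma 6.** Let $z,y$ be labelings of the same set of at most $n$ nodes, and let every class of $z$ have at least $n/(2K)$ nodes. There is a constant $c>0$ such that, for large $n$ and all $x\ge0$,
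$$\mathbb P_z\{\Phi(y)\ge\Phi(z)-x\}\le\exp\{x/2-ca_nd(y,z)\}.$$

*Proof.* Let $\Delta$ count the pairs that lie in one class under exactly one of $y,z$. Then $\mathbb E_ze^{(\Phi(y)-\Phi(z))/2}=G(1/2)^\Delta$, and $1-G(1/2)\asymp a_n/n$. By Markov's inequality, it suffices to prove $\Delta\ge nd(y,z)/(4K^4)$.

In class $k$ of $z$, let $e_k$ nodes have a $y$-label other than the most frequent one. At least $e_kn/(4K)$ pairs in that class are split by $y$. If the most frequent labels of the $K$ classes are distinct, then $d(y,z)\le\sum e_k$ and the claim follows. Otherwise $y$ merges at least $(n/(2K^2))^2$ pairs, and the claim again follows. ∎

## Appendix B. Proof of Theorem 1

### B.1. Choice of parameters

By (2.1), $I_1<t^*$. Choose $t$ and $\epsilon>0$ with
$$\max\{t^*,I_2\}<t-\epsilon,\qquad t+3\epsilon<\alpha.$$
Put
$$\theta=e^{-\epsilon a_n},\quad\tau=e^{-ta_n},\quad n'=\lfloor\theta n\rfloor,\quad r=\lfloor\theta^3\tau n\rfloor,\quad M=\lfloor\tau n/3\rfloor.$$
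Then $r/s\to\infty$ and $r=o(M)$.

Fix $z^\circ\in\mathcal Z_n$ and a set $A$ containing $n'$ nodes from each of its classes 1 and 2. Let $\mathcal Z^A$ consist of the labelings in $\mathcal Z_n$ that equal $z^\circ$ outside $A$.

In network $v$, the *row* of $i\in A$ is $(w_{ij})_{j\notin A}$. It has law $F_k$ when $i$ has label $k\in\{1,2\}$. Put $h=\log(dF_1/dF_2)$, and call a row *ambiguous* if it lies in $\Omega=\{|h|\le ta_n\}$. By symmetry, $F_1(\Omega)=F_2(\Omega)=:\omega_v$. Lemma 5 gives
$$1-\omega_1=e^{-a_n(\psi_1^*(t)+o(1))},\qquad\omega_2=e^{-a_n(\psi_2^*(t\wedge D_2)+o(1))},$$
$$(F_1\wedge F_2)(\Omega)\ge F_1(-ta_n\le h\le0)=e^{-a_n(I_v+o(1))}.\tag{B.1}$$

Since $t>t^*$, we can choose $\chi$ with
$$\min\{\psi_2^*(t\wedge D_2),(b-t)_+\}<\chi<\psi_1^*(t).$$
Put $\rho=e^{-\chi a_n}$ and $L=\lfloor r\rho\rfloor$. Then
$$1-\omega_1=o(\rho),\quad\text{and either }\rho=o(\omega_2)\text{ or }L=0\text{ for all large }n.\tag{B.2}$$
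Finally, let $\mathcal J_1=\{r-2L,\dots,r-L\}$ and $\mathcal J_2=\{L,\dots,2L\}$.

### B.2. Construction for one network

Below, $(Z,Z')$ will be the labelings under the alternative, and $U$ will be the common labeling under the null.

**Lemma 7.** For $v=1,2$ there is a joint law of $(Z,Z',U,W)$, with $Z,Z',U\in\mathcal Z^A$, that has the following properties.

(i) $(Z,Z')$ is uniform over the pairs that differ at exactly $2r$ nodes. Given $(Z,Z')$, $W\sim\mathbb P^{(v)}_Z$.

(ii) $U$ is uniform. Given $U$, $W\sim\mathbb P^{(v)}_U$.

(iii) The law of $(Z,Z',U)$ is invariant under permutations of $A$.

(iv) For $k=1,2$, let
$$X_k=\#\{i:Z_i=k,\ Z_i'\ne k,\ U_i\ne k\},\qquad N_k=\#\{i:Z_i=Z_i'=k,\ U_i\ne k\}.$$
The law of $(X_1,X_2,N_1,N_2)$ is within $o(1)$ in total variation of that of $(X,X,N,N)$, where $(X,N)$ is uniform on $\mathcal J_v\times[M]$.

*Proof.* Draw $Z$ uniformly from $\mathcal Z^A$. Independently, draw $(m,m')$ uniformly from $\mathcal J_v\times[M]$. Every step below treats the nodes of $A$ symmetrically, which gives (iii).

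**Step 1: hidden types.** For $k=1,2$, let $\mu_k=(\tau/4)F_k|_\Omega$. On $\Omega$ we have $\tau F_k\le F_1\wedge F_2$. Let $\mu_0$ be the multiple of $(F_1\wedge F_2)|_\Omega$ with mass $\tau/\theta$. By (B.1) and $t-\epsilon>I_v$, we have $\mu_0\le\frac12(F_1\wedge F_2)$ for large $n$. Hence
$$\mu_0+\mu_1+\mu_2\le F_1\wedge F_2.$$

We may therefore generate $W\sim\mathbb P_Z^{(v)}$ as follows. Independently of $Z$ and of one another, the nodes of $A$ receive type $j\in\{0,1,2\}$ with probability $\mu_j(\Omega)$, and otherwise no type. A node of type $j$ draws its row from the normalized $\mu_j$, whatever its label. An untyped node draws its row from the normalized remainder $F_{Z_i}-\mu_0-\mu_1-\mu_2$. All other weights are drawn independently according to $Z$.

Form a uniformly random maximal matching between the nodes of types 1 and 2, and call its pairs *mixed*. Form a uniformly random maximal pairing of the nodes of type 0, and call its pairs *plain*. Put both collections in random order. Let $H$ record the types and the ordered pairs. It is independent of $Z$.

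A pair is *live* if its nodes have different labels. The expected number of mixed pairs is at most $\theta\tau n$. The number of live plain pairs is $(1/2+o_P(1))\tau n$, so it is at least $M$ with high probability.

**Step 2: a sweep that preserves the posterior.** Attach to each pair an independent variable $V$, uniform on $[0,1]$. Starting from $Z$, make one attempt at each live mixed pair, and then at each of the first $m'$ live plain pairs (or at all of them if there are fewer).

At an attempt, let $\Lambda$ be the likelihood ratio, computed from the weights inside $A$, for exchanging the labels of the pair in the current labeling. Make the exchange if $V\le\Lambda$. Let $U$ be the final labeling.

Given $H$, the row of a typed node has a law that does not depend on its label. So $\Lambda$ is the ratio of posterior probabilities given $(W,H)$, and each attempt is a Metropolis step. Exchanges do not alter the set of live pairs. Conditionally on that set, $H$ and $m'$, the schedule is fixed, and every attempt preserves the joint law of the labeling and $W$. This proves (ii).

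It also shows that, under the same conditioning and given the current labeling, $\Lambda$ is a product of at most $4n'$ independent factors $e^{\pm\ell(w)}$, each with $w\sim P$ or $Q$. Since $\theta a_n\to0$, (A.1) gives $\mathbb E\Lambda^x\le1+o(1)$ for each fixed real $x$. In particular, $\mathbb E(\Lambda+\Lambda^{-1}-2)\to0$. Thus, uniformly over the attempts and for each fixed $x>0$,
$$\mathbb P(\text{no exchange})=o(1),\qquad\mathbb P(\Lambda<\theta)\le2\theta^x.\tag{B.3}$$

**Step 3: the changed nodes.** Let $\mathcal N_k$ be the set of nodes whose type and $Z$-label both equal $k$. Given $(Z,W)$, each node of class $k$ in $A$ with an ambiguous row belongs to $\mathcal N_k$ independently, with the constant probability $d\mu_k/dF_k=\tau/4$.

Call a mixed pair *eligible* if it joins $\mathcal N_1$ to $\mathcal N_2$ and has $V\le\theta$. Call a node of $\mathcal N_k$ *idle* if it is in no live pair.

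For $k=1,2$, draw an auxiliary uniform $r$-subset of class $k$ in $A$, independently of everything else given $Z$. Let $Y_k$ be its number of ambiguous rows.

We now choose an $r$-subset $S_k$ of class $k$ in $A$. It contains $r-Y_k$ uniformly chosen nodes with nonambiguous rows. Its other $Y_k$ nodes are chosen by the first applicable rule below.

(a) Suppose that $m\le\min(Y_1,Y_2)$, that there are at least $m$ eligible pairs, and that each $\mathcal N_k$ has at least $Y_k$ idle nodes. Take the class-$k$ members of the first $m$ eligible pairs, together with $Y_k-m$ uniformly chosen idle nodes of $\mathcal N_k$.

(b) If $Y_k\le|\mathcal N_k|$ for both $k$, choose uniformly from $\mathcal N_k$.

(c) Otherwise choose uniformly from the nodes of class $k$ in $A$ with ambiguous rows.

Let $Z'$ be $Z$ with labels 1 and 2 interchanged on $S_1\cup S_2$.

These rules do not consult the outcomes of the attempts. Whether (c) applies depends only on the $Y_k$ and the $|\mathcal N_k|$. Given $Z$, $W$, the types, $m$ and the $Y_k$, the law of the pairs and their variables $V$ is invariant under separate permutations of $\mathcal N_1$ and $\mathcal N_2$. Rules (a) and (b) together therefore select independent uniform subsets of $\mathcal N_1$ and $\mathcal N_2$.

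Given $(Z,W)$ and their sizes, the sets $\mathcal N_k$ are themselves independent uniform subsets of the nodes with ambiguous rows in the two classes. It follows that, given $(Z,W)$, the pair $(S_1,S_2)$ has exactly the law of the auxiliary subsets. This proves (i).

We check that rule (a) applies with high probability. Each $Y_k$ is $\mathrm{Bin}(r,\omega_v)$. For $v=1$, Markov's inequality and (B.2) give
$$\mathbb P(Y_k<r-L)\le\frac{r(1-\omega_1)}{L+1}\le\frac{1-\omega_1}{\rho}\to0.$$
For $v=2$, either $L=0$ and so $m=0$, or $r\omega_2\gg L\ge1$ and Chebyshev's inequality gives $Y_k\ge2L$ with high probability. So $m\le\min(Y_1,Y_2)$ with high probability in both cases.

Passing to subsequences, either $r\omega_v\to0$ or $r\omega_v$ is bounded away from zero. In the first case, $Y_1=Y_2=0$ with high probability and nothing more is needed. In the second, the law of large numbers shows that the numbers of eligible pairs and of idle nodes in each class have orders $\theta^2\tau n\omega_v$ and $\theta\tau n\omega_v$. Both are much larger than $Y_k=O_P(r\omega_v)$.

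**Step 4: the counts are nearly uniform.** Continue the sweep through the first $M$ live plain pairs. Let $\xi_j$ and $\xi_j'$ indicate an exchange at the $j$th eligible pair and at the $j$th live plain pair, respectively. Set an indicator to one if its pair does not exist. Let $B$ be the number of mixed pairs exchanged. These variables are independent of $(m,m')$.

Idle nodes and nodes with nonambiguous rows never move. So, when rule (a) applies and there are at least $M$ live plain pairs,
$$X_1=X_2=\tilde X:=\sum_{j\le m}\xi_j,\qquad N_1=N_2=\tilde N:=B-\tilde X+\sum_{j\le m'}\xi_j'.$$

Let $f$ count the zeros of $\xi$, and let $f'$ count the zeros among $\xi_1',\dots,\xi_M'$. An eligible pair can fail to be exchanged only if $\Lambda<\theta$. Applying (B.3) with a large enough $x$,
$$\mathbb Ef\le2\theta^{x+1}\tau n=o(r\rho),\qquad\mathbb Ef'=o(M),\qquad\mathbb EB=o(M).$$

Condition on $(\xi,\xi',B)$. As $m$ runs through $\mathcal J_v$, $\tilde X$ increases in steps of zero or one and stays in $[m-f,m]$. It therefore takes all but at most $f$ values of $\mathcal J_v$. Likewise, for each $m$, as $m'$ runs through $[M]$, $\tilde N$ takes all but at most $B+r+f'$ values of $[M]$.

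Every attained pair of values has conditional probability at least $1/\{(L+1)M\}$. The total variation distance of $(\tilde X,\tilde N)$ from the uniform law is thus at most
$$\frac{\mathbb Ef}{L+1}+\frac{\mathbb E(B+r+f')}{M}\to0.$$
This proves (iv). ∎

### B.3. Gluing the two networks

Let $\nu_1$ be the law of $(Z,Z',U)$ in Lemma 7 for $v=1$. Let $\nu_2$ be the law of $(Z',Z,U)$ for $v=2$. Write a generic triple as $(z,z',y)$.

Under both laws, the triple is exchangeable over $A$, and $(z,z')$ has the same uniform marginal law $\pi_1$. The third coordinate has the same uniform marginal law $\pi_0$.

By exchangeability, each law is determined by the law of four counts. Two of them count the changed nodes at which $y=z$, one for each direction of change. The other two count the unchanged nodes of classes 1 and 2 at which $y\ne z$.

The first two counts are $r-X_k$ under $\nu_1$, and the $X_k$ under $\nu_2$. The last two are the $N_k$ under both. Since $r-\mathcal J_1=\mathcal J_2$, Lemma 7(iv) shows that $\nu=\nu_1\wedge\nu_2$ has mass $1-o(1)$.

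Let $\Gamma^{(v)}_{z,z',y}$ be the conditional law of $W$ given the triple in construction $v$. Define
$$\mathbb M=\sum_{z,z',y}\nu(z,z',y)\,\Gamma^{(1)}_{z,z',y}\otimes\Gamma^{(2)}_{z,z',y}.$$

We use one elementary fact. A measure whose marginals are at most $\beta\mathbb P$ and $\beta\mathbb P'$ is bounded by $\beta$ times a coupling of $\mathbb P$ and $\mathbb P'$. To see this, add the product of the two marginal deficits, divided by their common mass.

By Lemma 7(ii), the part of $\mathbb M$ with fixed $y$ has marginals at most $\pi_0(y)\mathbb P^{(1)}_y$ and $\pi_0(y)\mathbb P^{(2)}_y$. Hence $\mathbb M$ is bounded by a mixture of laws in $H_0$.

By Lemma 7(i), the part with fixed $(z,z')$ has marginals at most $\pi_1(z,z')\mathbb P^{(1)}_z$ and $\pi_1(z,z')\mathbb P^{(2)}_{z'}$. Since $r=o(n)$, we have $d(z,z')=2r\ge s$. Hence $\mathbb M$ is also bounded by a mixture of laws in $H_1$.

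For every test $\varphi$, therefore,
$$\sup_{H_0}\mathbb E\varphi+\sup_{H_1}\mathbb E(1-\varphi)\ge\int\varphi\,d\mathbb M+\int(1-\varphi)\,d\mathbb M=1-o(1).$$
A constant test has risk one, so $R_n(s)\to1$. Each coupling used is a mixture of at most $16^{n'}+1=e^{o(n)}$ product laws. ∎

## Appendix C. Proof of Theorem 2

Every probability estimate below concerns one network at a time. The estimates are combined by union bounds, so they hold under every coupling.

### C.1. The scores

By Lemma 6 and a union bound over at most $K^n$ labelings per fold, all initial estimates are within distance $n/\sqrt{a_n}$ of the truth with high probability. On this event, the alignment step makes their label permutations agree within each network.

For the analysis, align each estimate with the truth, and replace it by the truth if its error exceeds $n/\sqrt{a_n}$. With high probability, this changes the scores only by one label permutation per network, which affects neither test.

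After this replacement, the score vectors in a fold are independent given the weights outside the fold. Moreover, Lemma 5 applies conditionally and uniformly to $g_i(k)-g_i(l)$, where $k$ is the true label of $i$ and $l\ne k$.

### C.2. The case $\alpha<t^*$

Choose $t\in(\alpha,t^*)$ with $t\ne D_1$. Put $\kappa=0$ if $t<D_1$, and $\kappa=\psi_1^*(t)$ if $t>D_1$. By (4.1),
$$t<D_2,\qquad\kappa\le\psi_1^*(t),\qquad\kappa<\psi_2^*(t).$$
If $t>D_1$, then also $\kappa<b-\alpha$. Reject when
$$T_n\ge n\exp\{-a_n(\kappa+(t+\alpha)/2)\}.$$

*Under $H_0$*, take $z'=z$. Two lists can be disjoint only if one of them omits $z_i$. By Lemma 5 and (2.1),
$$\mathbb P(z_i\notin\mathcal L^{(v)}_i)\le Ke^{-a_n(\psi_v^*(-t)+o(1))}\le e^{-a_n(t+\kappa+o(1))}.$$
Since $t>\alpha$, Markov's inequality shows that the test accepts with high probability.

*Under $H_1$*, fix a permutation $\sigma$. There are labels $k\ne l$ and a set $S$ inside one fold such that $z_i=k$ and $\sigma(z_i')=l$ on $S$, and $|S|\ge s/(K^2\lceil a_n\rceil)$.

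For $i\in S$, the events $\{g_i^{(1)}(k)-g_i^{(1)}(l)>ta_n\}$ are conditionally independent. Each implies $l\notin\mathcal L_i^{(1)}$, and they have a common conditional probability $p_n=e^{-a_n(\kappa+o(1))}$.

If $t<D_1$, then $p_n\to1$. If $t>D_1$, then $|S|p_n\to\infty$, because $\kappa<b-\alpha$. In either case, at least $|S|p_n/2$ of these events occur with high probability.

For the second network, Lemma 5 gives
$$\mathbb P\big(\sigma(\mathcal L_i^{(2)})\ne\{l\}\big)\le Ke^{-a_n(\psi_2^*(t)+o(1))}.$$
Since $\psi_2^*(t)>\kappa$, Markov's inequality shows that fewer than $|S|p_n/4$ nodes of $S$ have this property, with high probability.

The number of nodes with disjoint lists is therefore at least
$$|S|p_n/4\ge ne^{-a_n(\alpha+\kappa+o(1))}.$$
This exceeds the threshold. A union bound over the $K!$ permutations completes this case.

### C.3. The case $\alpha<\min(I_2,b/2)$

Choose $\alpha'\in(\alpha,\min(I_2,b/2))$, and use (3.3) with $k_n=\lceil ne^{-\alpha'a_n}\rceil$. Then $k_n=o(s)$ and $na_n=o(s^2)$.

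By Lemma 5, each node is mislabeled by $\hat z$ with probability at most $e^{-a_n(I_2+o(1))}$. Also, $\Phi_1(z)$ has mean $\mu_n$ and variance $O(na_n)$. So, with high probability,
$$d(\hat z,z')\le k_n,\qquad|\Phi_1(z)-\mu_n|\le s.\tag{C.1}$$

Under $H_0$, (C.1) implies acceptance, with $y=z$.

Under $H_1$, acceptance together with (C.1) requires some $y$ with $d(y,z')\le2k_n$ and $\Phi_1(y)\ge\Phi_1(z)-2s$. The labelings within distance $2k_n$ of $z'$ form a deterministic set of size at most
$$K!\,(eKn/(2k_n))^{2k_n}=e^{O(k_na_n)}.$$
Each of them has $d(y,z)\ge s/2$. By Lemma 6, the probability that such a $y$ exists is at most
$$\exp\{O(k_na_n)+s-ca_ns/2\}\to0.\qquad∎$$

## Appendix D. Proofs of the corollaries

*Proof of Corollary 3.* In every part, the bounds of Theorems 1 and 2 match.

In (a), $t^*=D\ge I_2$.

In the quadratic case, for $t\in[D_1,D_2]$, the inequality $\psi_1^*(t)\le\psi_2^*(t)$ is equivalent to $t\le\sqrt{D_1D_2}$. When $D_1\le1$, the inequality $\psi_1^*(t)\le(1-t)_+$ is equivalent to $t\le2\sqrt{D_1}-D_1$. Together with $I_2=D_2/4$, these give (b) and (c).

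In (d), $s=1$ gives $\alpha=b=1$, and $I_2\le t^*$. If $D_1>1$, then $t^*>1$. If $D_1<1$, then (4.1) gives $t^*<1$. ∎

*Proof of Corollary 4.* Let $a_n=\sqrt{\log(n/s)}$. In each network, append to every weight an independent coordinate, distributed as $N(\sqrt{Ka_n/n},1)$ within communities and as $N(0,1)$ across them.

The enlarged model satisfies Assumption 1 with $\psi_v(\lambda)=\lambda(1+\lambda)$ and $b=\alpha=\infty$. Its risk tends to one by Theorem 1. Any test for the original model can be applied to the enlarged one by ignoring the new coordinates, so the original risk also tends to one. ∎
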